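# The Price of Following Chaos: Minimal Dissipation for Tracking a Target in a Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must a microswimmer dissipate to follow a target through a flow, if it may use feedback but has to pay for its sensor as well as its motor? We consider an overdamped swimmer whose force is set by an arbitrary bipartite Markov controller and whose mobility tensor follows a prescribed protocol within a finite range. Let the target be a tracer with a uniformly distributed starting point in a smooth incompressible flow, periodic in space and time, with Kolmogorov–Sinai entropy $h$. We prove that, as the mean squared deviation from the target vanishes, the minimal total entropy production rate converges to a limit between $8k_Bh$ and $9k_Bh$. As the permitted mobility range grows, this limit tends to exactly $8k_Bh$. Arbitrarily good accuracy thus has a finite price, which is positive precisely when the flow is chaotic in the sense $h>0$. For a target that keeps slipping through the fluid, the cost instead diverges as the inverse root mean squared deviation, and we determine the exact prefactor.

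---

*Introduction* – Two leaves dropped side by side into a stream soon part company. A microswimmer escorting a drifting object faces the same problem. The flow carries both along for free, but it also amplifies every thermal kick that separates them. The swimmer has to detect these deviations and undo them, and both steps dissipate. In this letter, we show that the least total dissipation at high accuracy is fixed by the Kolmogorov–Sinai entropy of the flow.

Our starting point is the work of Welker and Pietzonka [1]. They found the optimal trade-off between work and accuracy for a swimmer without sensors in a uniform flow, and showed that a time-dependent mobility improves it. They left open higher dimensions, non-uniform flows and thermodynamically consistent feedback. These questions belong together, since stretching by an incompressible flow needs at least two dimensions and makes feedback essential.

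Trade-offs with feedback have been obtained for particular models of self-steering particles [2], recently including an explicit sensor [3], and strategies for chasing tracers in turbulence have been optimised numerically [4]. General results concern parts of the cost. Data-rate theorems and their relatives bound the information that a controller needs in terms of expansion rates or entropy growth [5–8]. For linear systems, the least control power is proportional to the sum of the unstable eigenvalues [9]. Information and power cannot be minimised separately, however, because a cheaper sensor makes the motor work harder. We are not aware of an earlier sharp result for the total dissipation in a chaotic flow.

We first derive a finite-time accuracy relation, which compares any swimmer in our model with a passive particle of *twice* its diffusivity. Combining this relation with a coding argument shows that each nat of entropy generated by a smooth, incompressible, periodic flow costs at least $8k_B$ in the limit of high accuracy. Explicit controllers approach $9k_B$ per nat with a rigid sphere, and $8k_B$ per nat with a body of widely adjustable shape. The same relation solves the long-time problem of Ref. [1] with feedback on the force, in every dimension.

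*Model* – We set $k_B=T=1$. The flow $u(x,t)$ on $\mathbb R^d$ is incompressible and smooth, and it is bounded together with all its derivatives. We write $L$ for a bound on its first two spatial derivatives and $\varphi_{t,t'}$ for its flow map. The swimmer's position obeys

$$dX=[u(X,t)+D(t)F]\,dt+\sqrt{2D(t)}\,dB,\qquad F=f(Y,t).\tag{1}$$

The symmetric matrix $D(t)$ is both mobility and diffusivity. As in Ref. [1], it follows a deterministic protocol at no extra cost. We take it to be piecewise continuous, and say that it has *range* $K$ if

$$D_0I\le D(t)\le KD_0I$$

for some $D_0>0$, which may be chosen freely. Range $K=1$ describes a rigid sphere.

Being self-propelled, the swimmer generates a force that depends on its internal state $Y$ and not directly on its position. The controller $Y$ may be any diffusion or jump process with coefficients depending on $X$ and $t$, and with noise independent of $B$. The pair $(X,Y)$ is then a bipartite Markov process. Let $p(x,y,t)$ be its density and $s=\nabla_x\ln p$. Its total entropy production rate, with velocities measured relative to the fluid, is [10–12]

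$$\sigma=\langle (F-s)\cdot D(F-s)\rangle+\sigma_y,\qquad \sigma_y\ge0.\tag{2}$$

For a controller with diffusivity $\kappa$ and local mean velocity $\nu_y$, one has $\sigma_y=\langle|\nu_y|^2\rangle/\kappa$. Our lower bounds use only $\sigma_y\geq 0$.

We assume that $p$ is weakly differentiable in $x$, that $\langle|X_0|^2\rangle<\infty$, and that $\langle|F|^2+|s|^2\rangle$ is locally integrable in time. Integration by parts then gives

$$\langle s\,|\,Y\rangle=0,\qquad \langle s\cdot v(X)\rangle=-\langle\nabla\cdot v\rangle\tag{3}$$

for Lipschitz vector fields $v$.

The target is at $z(t)$, and the deviation from it is $\xi=X-z$. An overbar denotes the upper limit of time averages over $[0,t]$ as $t\to\infty$. If the target is random, its average $\mathbb E$ is taken before this limit. The Pareto front is

$$P_K(V)=\inf\big\{\overline\sigma:\ \overline{\langle|\xi|^2\rangle}\le V\big\}.$$

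The infimum runs over all controllers, initial distributions and mobility protocols of range $K$. The front is non-increasing in $V$ and $K$, so the limit $P_K(0^+)$ exists in $[0,\infty]$.

*Accuracy relation* – By Eq. (3), the force is uncorrelated with $s$. The first term of Eq. (2) therefore equals

$$\langle F\cdot DF\rangle+\langle s\cdot Ds\rangle=\langle (F+s)\cdot D(F+s)\rangle .\tag{4}$$

On the left are the swimming power of Ref. [1] and a Fisher information. Up to a total time derivative, the latter is the information flow that the controller has to pay for [11,13]. The right-hand side shows that the sign of $s$ can be reversed, which has the following consequence.

**Lemma 1.** *Let $\psi(x,t)$ be twice continuously differentiable in $x$ with bounded Hessian, and piecewise continuously differentiable in $t$. Let $\psi$ and $\partial_t\psi$ grow at most quadratically. Then, for almost every $t$,*

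$$\sigma+\frac{d}{dt}\langle\psi\rangle\ge\Big\langle\partial_t\psi+u\cdot\nabla\psi+2D\!:\!\nabla^2\psi-\tfrac14\nabla\psi\cdot D\nabla\psi\Big\rangle.\tag{5}$$

*Let $\mathcal T_{t,t'}$ be the transition operator of the passive particle $dZ=u(Z,t)\,dt+\sqrt{4D(t)}\,dB$. For every measurable $G$ bounded between positive constants,*

$$\int_t^{t'}\sigma\ \ge\ 8\big\langle\ln G(X_{t'})-\ln(\mathcal T_{t,t'}G)(X_t)\big\rangle.\tag{6}$$

*Proof.* Itô's formula and Eq. (3) give

$$\frac{d}{dt}\langle\psi\rangle=\langle\partial_t\psi+u\cdot\nabla\psi+(F+s)\cdot D\nabla\psi+2D\!:\!\nabla^2\psi\rangle .$$

Adding Eq. (4) and completing the square yields Eq. (5).

For smooth $G$ with bounded derivatives, choose $\psi(\cdot,r)=-8\ln\mathcal T_{r,t'}G$. This is the logarithmic transformation of stochastic control [14]. The backward Kolmogorov equation makes the right-hand side of Eq. (5) vanish, and integration gives Eq. (6). A measurable $G$ can be approximated by smooth functions with the same bounds, in $L^1$ of the sum of the laws of $X_{t'}$ and of $Z_{t'}$ started from $X_t$. ∎

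For example, suppose that the swimmer reaches some set with certainty, while the passive particle reaches it with probability at most $q$ from each starting point. Then the swimmer produces entropy at least $8\ln(1/q)$.

*Advected target* – Now let $u$ have period one in each spatial direction. The target is the tracer $z(t)=\varphi_{0,t}(z_0)$, with $z_0$ uniform in the unit cube. The controller, the initial distribution and the protocol $D(t)$ may all depend measurably on $z_0$. Only $D_0$ and $K$ are common to all targets. The swimmer may therefore know the flow and the target's entire future for free.

Divide the torus into $k^d$ equal cubes and let $a_n$ be the cube containing $z(n)$. For a matrix $\Phi$, let $S(\Phi)$ be the sum of the logarithms of those singular values that exceed one. With $H$ the Shannon entropy, define an information rate and a stretching rate,

$$h_-=\sup_k h_k,\qquad h_k=\limsup_{N\to\infty}\frac{H(a_0,\dots,a_{N-1})}{N},$$

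$$h_+=\inf_{\tau\in\mathbb N}\ \limsup_{N\to\infty}\frac1{N\tau}\sum_{n<N}\int_{[0,1]^d}S\big(\nabla\varphi_{n\tau,(n+1)\tau}(x)\big)\,dx .$$

If the flow is steady or time-periodic, we take its period as the unit of time. Then $h_-$ is the Kolmogorov–Sinai entropy $h$ with respect to volume, and $h_+$ is the volume average of the sum of the positive Lyapunov exponents [15]. Pesin's formula states that these two numbers agree for volume-preserving $C^2$ diffeomorphisms of a compact manifold [16].

**Theorem 1.** *For an advected target in a smooth incompressible flow that is periodic in space and steady or periodic in time,*

$$8h\le P_K(0^+)\le 9h\quad\text{for every }K\ge1,\qquad \lim_{K\to\infty}P_K(0^+)=8h.\tag{7}$$

*Without periodicity in time, $8h_-\le P_K(0^+)\le9h_+$ and $\lim_{K\to\infty}P_K(0^+)\le8h_+$.*

Neither ergodicity nor uniform hyperbolicity is assumed. The limit of weak noise is singular: a particle with $D=0$ placed on the target would follow it for free, yet the cost in Eq. (7) persists however small $D_0$ is.

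The lower bound has a simple interpretation. Over a time $t$, the flow produces about $e^{ht}$ distinguishable itineraries. A passive particle follows a typical one with probability at most about $e^{-ht}$, and Eq. (6) charges eight times this exponent. The difficulty is that the passive particle inherits the protocol $D(t)$, which carries information about the target. Appendix A shows that this information does not help, and proves the lower bound.

For the upper bounds, we use a force that fluctuates rapidly about a position-dependent mean. Write $A(t)=\nabla u(z(t),t)$.

**Lemma 2.** *Let $\dot z$ and $\ddot z$ be bounded. Let $C,D,R,Q$ be continuously differentiable matrix functions of time, with $C,D,R$ positive definite. Assume that all four, their derivatives and $C^{-1},D^{-1},R^{-1}$ are bounded, and that*

$$\dot C=(A+Q)C+C(A+Q)^\top+2D.\tag{8}$$

*Put $g(x,t)=D^{-1}[\dot z+(A+Q)(x-z)-u(x,t)]$. For every $\kappa>0$, there is a controller for which $X_t$ is Gaussian with mean $z(t)$ and covariance $C(t)$, and*

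$$\sigma=\langle g\cdot Dg\rangle+\operatorname{tr}DR+\operatorname{tr}DC^{-1}+\big\langle\operatorname{tr}(R^{-1}\nabla g\,D\,\nabla g^\top)\big\rangle+O(1/\kappa).\tag{9}$$

*The error term depends only on $u$ and the assumed bounds.*

The proof is in Appendix B. For an advected target, replace $(C,D,R)$ by $(\epsilon^2C,\epsilon^2D,\epsilon^{-2}R)$. This preserves Eq. (8) and the range of $D$, and it makes the inaccuracy $O(\epsilon^2)$. The nonlinear part $u(x,t)-u(z,t)-A\xi$ of the flow is at most $L|\xi|^2$, and its gradient is at most $L|\xi|$. For $\kappa$ large enough, Eq. (9) therefore becomes $\sigma=\sigma_0+O(\epsilon)$, where

$$\sigma_0=\operatorname{tr}(Q^\top D^{-1}QC)+\operatorname{tr}DR+\operatorname{tr}DC^{-1}+\operatorname{tr}(R^{-1}D^{-1}QDQ^\top D^{-1}).\tag{10}$$

Hence any solution of Eq. (8) that has range $K$ and obeys the bounds of Lemma 2, both uniformly in $z_0$, proves $P_K(0^+)\le\overline{\sigma_0}$.

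*Static mobility* – The origin of the numbers 8 and 9 can be seen for a rigid sphere in a steady state of the linear flow $u=(\lambda x_1,-\lambda x_2)$, with $\lambda>0$. Put $r_i=-\langle X_iF_i\rangle$. Equation (3) and the Cauchy–Schwarz inequality give

$$\langle F_i^2+s_i^2\rangle=\langle(s_i\pm F_i)^2\rangle\ge\frac{(1+|r_i|)^2}{\langle X_i^2\rangle}.$$

Stationarity requires $\lambda\langle X_1^2\rangle=D(r_1-1)$ and $\lambda\langle X_2^2\rangle=D(1-r_2)$. Thus

$$\sigma\ge\lambda\frac{(1+r_1)^2}{r_1-1}+\lambda\frac{(1+|r_2|)^2}{1-r_2}\ge8\lambda+\lambda .$$

Resisting the stretching costs at least $8\lambda$, with the optimum at $r_1=3$. Diffusion against the compression dissipates at least another $\lambda$.

In a chaotic flow, the stretching directions turn and the rates fluctuate. Appendix C shows that a rigid sphere can nevertheless achieve $P_1(0^+)\le9h_+$. Since $P_K\le P_1$, this gives the upper bound for every $K$.

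*Dynamic mobility* – A swimmer that changes shape can avoid the extra contribution from the compression. It makes itself mobile along a single direction at $45^\circ$ to the axes of strain, and undoes the strain by a shear.

Divide time into blocks of length $\tau$. Within a block, let $\Phi(t)$ solve $\dot\Phi=A\Phi$, starting from $I$. At the end of the block, let $\frac12\ln(\Phi^\top\Phi)$ have eigenvalues $l_i$ and orthonormal eigenvectors $e_i$. Incompressibility gives $\sum_i l_i^+=\sum_i l_i^-=S(\Phi)$ for their positive and negative parts.

Set $w_{ij}=l_i^+l_j^-/S(\Phi)$, or zero if $S(\Phi)=0$. Fix smooth functions $\theta_{ij}\ge0$ of unit integral, with disjoint supports inside the block, and define

$$\Lambda(t)=\sum_{i,j}w_{ij}\,(e_ie_i^\top-e_je_j^\top)\int^t\theta_{ij},\qquad E(t)=\Phi(t)e^{-\Lambda(t)} .$$

The matrices $\Lambda(t)$ commute and run from $0$ to the final value of $\frac12\ln(\Phi^\top\Phi)$. So $\dot E=AE-E\dot\Lambda$, and $E$ is orthogonal at both ends of the block.

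On the support of $\theta_{ij}$, we have

$$\dot\Lambda=\gamma\,(bn^\top+nb^\top),\qquad \gamma=w_{ij}\theta_{ij},\qquad b=\frac{e_i+e_j}{\sqrt2},\quad n=\frac{e_i-e_j}{\sqrt2}.$$

Elsewhere, we put $\gamma=0$. The vectors $b$ and $n$ are orthonormal whenever $\gamma>0$. For $\delta>0$, let $\tilde D=\delta I+\gamma bb^\top$ and choose

$$C=EE^\top,\quad D=E\tilde DE^\top,\quad Q=-E(\tilde D+2\gamma bn^\top)E^{-1},\quad R=C^{-1}.$$

Then $QC+CQ^\top+2D=-2E\dot\Lambda E^\top$, which is Eq. (8). At the ends of a block we have $C=I$, and near them $D=\delta C$ and $Q=-\delta I$. The blocks therefore join smoothly. All bounds, including the range $K$, depend only on $u$, $\tau$ and $\delta$.

With $\tilde F=I+\beta bn^\top$ and $\beta=2\gamma/(\gamma+\delta)$, Eq. (10) reads

$$\begin{aligned}\sigma_0&=2\operatorname{tr}\tilde D+\operatorname{tr}(\tilde F^\top\tilde D\tilde F)+\operatorname{tr}(\tilde F\tilde D\tilde F^\top)\\&=4(\gamma+d\delta)+\beta^2(\gamma+2\delta)\ \le\ 8\gamma+4d\delta .\end{aligned}$$

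The integral of $\gamma$ over the block is $S(\Phi)$. The target is uniform on the torus at the start of every block. Averaging and optimising over $\tau$ and $\delta$ thus gives $\lim_{K\to\infty}P_K(0^+)\le8h_+$. Together with Appendices A–C, this proves Theorem 1.

*Slipping target* – The target of Ref. [1] is not advected. More generally, consider a prescribed path $z(t)$ whose velocity is smooth and bounded together with its derivatives. Its slip velocity is $w=\dot z-u(z,t)$. No periodicity is needed here. Let $P_\infty=\inf_KP_K$, and let $P_\infty^{\rm iso}$ be the same front restricted to scalar $D(t)$.

**Theorem 2.** *Suppose that $\inf_t|w|>0$ and that the time average of $|w|^{2/3}$ converges. With $w_*=\big(\overline{|w|^{2/3}}\big)^{3/2}$,*

$$\lim_{V\to0}\sqrt V\,P_\infty(V)=4w_*,\qquad\lim_{V\to0}\sqrt V\,P^{\rm iso}_\infty(V)=4d\,w_*.\tag{11}$$

*For a stationary target in a constant uniform flow, $P_\infty(V)=4|u|/\sqrt V$ and $P^{\rm iso}_\infty(V)=4d|u|/\sqrt V$ for every $V>0$.*

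The proof is in Appendix D. A cost linear in speed resembles the bounds of Machta and of Bryant and Machta for moving control parameters [17]. In the one-dimensional example of Ref. [1], with $|u|=10\,\mu\mathrm m/\mathrm s$ and $V=1\,\mu\mathrm m^2$, the optimal swimmer without sensors spends $57.3\,k_BT$ to hold its position for one second. With feedback, the position can be held indefinitely at a total cost approaching $40\,k_BT$ per second.

*Conclusion* – We have found two regimes for the cost of high accuracy with feedback. A slipping target has a cost that diverges as $V^{-1/2}$. An advected target in a periodic flow has a finite cost, between eight and nine times the Kolmogorov–Sinai entropy. With a wide mobility range the factor tends to eight, so this invariant of the flow can be read as a minimal thermodynamic entropy production.

The upper bounds are approached by fast controllers, and they treat the clock and the changes of shape as free. Charging for these cannot weaken the lower bounds. The lower bounds do rely on a prescribed mobility protocol, and do not cover mobility switched by feedback. In Theorem 1, the limit $V\to0$ is taken before $K\to\infty$. The exact value of $P_K(0^+)$ between $8h$ and $9h$ at finite $K$ remains open.

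## Appendix A: Lower bound for an advected target

We first compare all protocols of range $K$ with a single reference kernel. Normalising an envelope of densities in this way is a device from universal coding [18].

**Lemma 3.** *Fix $K$ and $\tau$, and let $c=K^{d/2}+1$. If $D_0$ is small enough, there are Markov kernels $M_t$ that commute with integer translations and satisfy*

$$\mathcal T_{t,t+\tau}\le cM_t$$

*for all $t$ and all protocols with $D_0I\le D\le KD_0I$. Moreover, $\mathcal T_{t,t+\tau}G\le c_0\int_{[0,1]^d}G$ for periodic $G\ge0$, where $c_0$ does not depend on $t$ or on the protocol.*

The essential point is that $c$ does not grow with $\tau$.

*Proof.* Put $\epsilon=\sqrt{D_0}$ and $\hat D=D/D_0$. Start $Z$ from $x$ at time $t$, and let $\zeta_r=[Z_r-\varphi_{t,r}(x)]/\epsilon$. Then

$$d\zeta=v(\zeta,r)\,dr+2\hat D^{1/2}dB,\qquad v(\zeta,r)=\frac{u(\varphi_{t,r}(x)+\epsilon\zeta,r)-u(\varphi_{t,r}(x),r)}{\epsilon}.$$

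Let $\zeta^0$ solve the same equation, with the same noise and with $v$ linearised at zero. Denote the densities of $\zeta$ and $\zeta^0$ at time $t+\tau$ by $q$ and $q^0$.

We use the following case of Ref. [19], Theorem 1.2(i),(iv) and Remark 1.3. Suppose that a diffusion starts at zero, its drift vanishes at zero and is $L$-Lipschitz, and its noise covariance depends only on time and lies between $4I$ and $4KI$. Then its density after time $\tau$, and the gradient of that density, are bounded by $c_1e^{-|\zeta|^2/c_1}$, where $c_1=c_1(d,L,K,\tau)$. This applies to both $q$ and $q^0$. The constants $c_2,c_3$ below depend on the same parameters.

The linearisation changes the drift by at most $L\epsilon|\zeta|^2$, and $\langle|\zeta|^2\rangle$ is uniformly bounded on the block. Grönwall's inequality gives $\langle|\zeta-\zeta^0|\rangle\le c_2\epsilon$.

Mollifying either density at scale $\varrho$ changes it by $O(\varrho)$, and the two mollified densities differ by $O(\epsilon\varrho^{-d-1})$. Choosing $\varrho=\epsilon^{1/(d+2)}$ gives $|q-q^0|\le c_3\epsilon^{1/(d+2)}$.

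The density $q^0$ is a centred Gaussian whose covariance is linear and monotone in $\hat D$. Let $q^K$ be the Gaussian obtained for $\hat D=KI$. The covariance of $q^0$ lies between $1/K$ and $1$ times that of $q^K$, so $q^0\le K^{d/2}q^K$. Consequently,

$$q\le K^{d/2}q^K+\min\big\{c_3\epsilon^{1/(d+2)},\ c_1e^{-|\zeta|^2/c_1}\big\}.$$

The right-hand side is independent of the protocol, and it is continuous and periodic in $x$. For small $\epsilon$, its integral is at most $c$. Normalising it and returning to the variable $Z$ defines $M_t$. Summing the Gaussian bound over integer translates gives $c_0$. ∎

*Proof of the lower bound in Theorem 1.* Equation (3) gives $\langle s\cdot\xi\rangle=-d$. By Eq. (4) and the Cauchy–Schwarz inequality, $d^2D_0\le\overline\sigma\,V$. Since $P_K(V)\le9h_+<\infty$ by Appendix C, we need only consider strategies with $\overline\sigma\le9h_++1$. For fixed integers $k$ and $\tau$, Lemma 3 applies to all of them once $V$ is small enough.

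Fix an offset $r\in[0,\tau)$ and put $t_n=r+n\tau$. The target's itinerary in block $n$ is

$$\omega_n=(a_{n\tau},\dots,a_{n\tau+\tau-1})=\Omega_n(z(t_n)).$$

Here $\Omega_n(x)$ lists the cubes visited at those times by the tracer that is at $x$ at time $t_n$. Define a probability distribution on the $k^{d\tau}$ possible lists by

$$\chi_n(\omega_n|x)=\tfrac12\mathbf 1\{\omega_n=\Omega_n(x)\}+\tfrac12k^{-d\tau}.$$

For every sequence of lists $\omega=(\omega_1,\dots,\omega_N)$, set

$$G_N=\chi_N(\omega_N|\cdot),\qquad G_n=\chi_n(\omega_n|\cdot)\,M_{t_n}G_{n+1},\qquad\pi(\omega)=\int_{[0,1]^d}G_1 .$$

Summing successively over $\omega_N,\dots,\omega_1$ shows that $\pi$ is a probability distribution. It does not depend on $z_0$.

For each target, take $\omega$ to be its itinerary and apply Eq. (6) on $[t_n,t_{n+1}]$ with $G=G_{n+1}$. Use the bound with $c_0$ for $n=0$, and the bound with $c$ for $1\le n<N$. The terms $\langle\ln G_n(X_{t_n})\rangle$ telescope, leaving

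$$\frac18\int_0^{(N+1)\tau}\sigma\ge-\ln\pi(\omega)+\sum_{n=1}^N\langle\ln\chi_n(\omega_n|X_{t_n})\rangle-\ln c_0-N\ln c.\tag{A1}$$

By Gibbs' inequality, $\mathbb E[-\ln\pi(\omega)]\ge H(\omega_1,\dots,\omega_N)$.

It remains to bound the decoding error, as in Fano's inequality. Let $\eta>0$. We have $\Omega_n(X_{t_n})=\omega_n$ unless $|\xi(t_n)|\ge\eta$, or one of the $\tau$ sampled target positions lies within $\eta e^{L\tau}$ of a face of the grid. Each of these positions is uniform on the torus. Therefore

$$-\mathbb E\langle\ln\chi_n(\omega_n|X_{t_n})\rangle\le\ln2+d\tau\ln k\left[\frac{\mathbb E\langle|\xi(t_n)|^2\rangle}{\eta^2}+2dk\tau\eta e^{L\tau}\right].$$

Insert both bounds into the average of Eq. (A1) over targets, and then average over the offset $r$. This turns the sampled deviations into a time average. Dividing by $N\tau$ and taking the upper limit gives

$$\frac{\overline\sigma}8\ge h_k-\frac{\ln 2c}{\tau}-d\ln k\left[\frac V{\eta^2}+2dk\tau\eta e^{L\tau}\right].$$

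We have used that adding or removing a bounded number of symbols changes the entropy by a bounded amount. Choose $\eta=V^{1/3}$ and let $V\to0$. Then let $\tau\to\infty$ and take the supremum over $k$. The result is $P_K(0^+)\ge8h_-$. ∎

## Appendix B: Constructing the controller

We prove Lemma 2. Let $\rho(x,t)$ be the Gaussian density with mean $z$ and covariance $C$. Since $u+Dg=\dot z+(A+Q)\xi$, Eq. (8) says that

$$\partial_t\rho+\nabla\cdot(\rho\bar\nu)=0,\qquad\bar\nu=u+D(g-\nabla\ln\rho).$$

Take $Y\in\mathbb R^d$ and $f(y)=y$. We construct dynamics with joint density

$$p(x,y,t)=\rho(x,t)\,\mathcal N(\zeta,t),\qquad\zeta=y-g(x,t),$$

where $\mathcal N$ is the centred Gaussian with covariance $R$. For this density, $s=\nabla\ln\rho+\nabla g^\top R^{-1}\zeta$. The local mean velocity in $x$ is

$$\nu_x=u+D(y-s)=\bar\nu+\Gamma\zeta,\qquad\Gamma=D(I-\nabla g^\top R^{-1}).$$

Define $\mu_j=\rho^{-1}\sum_i\partial_i(\rho\Gamma_{ij})$ and $\nu_\zeta=\frac12\dot RR^{-1}\zeta+R\mu$. In the coordinates $(x,\zeta)$,

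$$\partial_t(\rho\mathcal N)+\nabla_x\cdot(\rho\mathcal N\nu_x)+\nabla_\zeta\cdot(\rho\mathcal N\nu_\zeta)=0 .$$

Indeed, the term with $\bar\nu$ cancels $\partial_t\rho$, and the term with $\dot R$ cancels $\partial_t\mathcal N$. The two remaining terms are $\pm\rho\mathcal N\,\mu\cdot\zeta$.

The change of coordinates to $(x,y)$ has unit Jacobian. Hence $p$ obeys the continuity equation with velocities $\nu_x$ and $\nu_y=\nu_\zeta+\partial_tg+(\nabla g)\nu_x$. Let the controller be

$$dY=\big[\nu_y(X,Y,t)-\kappa R^{-1}(Y-g(X,t))\big]dt+\sqrt{2\kappa}\,dB' ,$$

with $B'$ independent of $B$. Because $\nabla_y\ln p=-R^{-1}\zeta$, the density $p$ solves the Fokker–Planck equation of $(X,Y)$. The noise is non-degenerate, and the drift is locally Lipschitz with linear growth. The probability solution is therefore unique [20], so $p$ is the law of the process started from $p(\cdot,\cdot,0)$.

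Finally, $|\nu_y|$ is bounded by a constant times $1+|\xi|+|\zeta|$, independently of $\kappa$. Thus $\sigma_y=O(1/\kappa)$. Evaluating Eq. (4) with $\xi$ and $\zeta$ independent gives Eq. (9). ∎

## Appendix C: Upper bound for a rigid sphere

For $0<\delta\le1$, we take the gain from the Riccati equation of linear-quadratic control,

$$-\dot J=JA+A^\top J-4J^2+\delta^2I.$$

Let $j_\pm>0$ solve $4j_\pm^2=\delta^2\pm2Lj_\pm$. Backwards in time, $j_+I$ is a supersolution and $j_-I$ is a subsolution. By the Riccati comparison principle, the solution with terminal value $j_+I$ stays between them and decreases as the terminal time increases. Its limit is a solution on $[0,\infty)$ with $j_-I\le J\le j_+I$.

Choose $D=I$, $Q=-3J$ and $R=3J$, and solve Eq. (8) with $C(0)=I$. Equation (10) becomes

$$\sigma_0=9\operatorname{tr}J^2C+\operatorname{tr}C^{-1}+6\operatorname{tr}J .$$

Using $\operatorname{tr}A=0$, differentiation gives

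$$\frac d{dt}\operatorname{tr}JC=2\operatorname{tr}J-2\operatorname{tr}J^2C-\delta^2\operatorname{tr}C,\qquad\frac d{dt}\ln\det C=2\operatorname{tr}C^{-1}-6\operatorname{tr}J .$$

The first identity bounds $C$ from above, since $j_-\operatorname{tr}C\le\operatorname{tr}JC\le j_+\operatorname{tr}C$. Equation (8) bounds $C$ from below, since its coefficients are bounded and its source is $2I$. These bounds are uniform in $t$ and $z_0$. Integrating both identities yields

$$\int_0^t\sigma_0\le(9+3+6)\int_0^t\operatorname{tr}J+O(1).\tag{C1}$$

To relate $J$ to the stretching, let $\dot U=(A-4J)U$ with $U(0)=I$, and put $W=2JU/\delta$. The Riccati equation gives

$$\dot U=AU-2\delta W,\qquad\dot W=-A^\top W-2\delta U.\tag{C2}$$

The columns of the $2d\times d$ matrix $\binom UW$ span the $d$-dimensional volume

$$|\det U|\,\det(I+4J^2/\delta^2)^{1/2}=\exp\Big(-4\int_0^t\operatorname{tr}J+O(1)\Big).$$

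Let $\Psi_n$ be the propagator of Eq. (C2) over $[n\tau,(n+1)\tau]$, and let $\Phi_n=\nabla\varphi_{n\tau,(n+1)\tau}(z(n\tau))$. Then $\Psi_n^{-1}=\Phi_n^{-1}\oplus\Phi_n^\top+O_\tau(\delta)$. The function $S$ is Lipschitz, and $S(\Phi_n^{-1})=S(\Phi_n)$ because $\det\Phi_n=1$. Thus

$$S(\Psi_n^{-1})\le2S(\Phi_n)+O_\tau(\delta).$$

The map $\Psi_n$ shrinks any volume by a factor of at most $\exp S(\Psi_n^{-1})$. It follows that

$$4\int_0^{N\tau}\operatorname{tr}J\le\sum_{n<N}\big[2S(\Phi_n)+O_\tau(\delta)\big]+O(1).$$

Combining this with Eq. (C1) and averaging over targets gives

$$P_1(0^+)\le9\limsup_{N\to\infty}\frac1{N\tau}\sum_{n<N}\mathbb E\,S(\Phi_n)+O_\tau(\delta).$$

Letting $\delta\to0$ and minimising over $\tau$ proves $P_1(0^+)\le9h_+$. ∎

## Appendix D: Cost of following a slipping target

*Lower bound.* Let $\alpha=4$ in general and $\alpha=4d$ for scalar mobility, so that $\alpha\|D\|\le4\operatorname{tr}D$. For $\eta>0$, put

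$$e=w/|w|,\qquad m=\langle\xi\rangle,\qquad\ell=\sqrt{\langle|\xi|^2\rangle+\eta^2},\qquad\Delta=\ell-e\cdot m .$$

These quantities satisfy

$$\frac{\eta^2}{2\ell}\le\Delta\le2\ell,\qquad\langle|\xi-\ell e|^2\rangle\le2\ell\Delta.\tag{D1}$$

At almost every time, Eq. (5) holds simultaneously for all quadratic polynomials in $x-z(t)$, since its derivation involves only finitely many moments. Apply it to

$$\psi=\frac{\alpha}{2\ell\Delta}\,|x-z(t)-\ell e|^2,$$

with $\ell$, $\Delta$ and $e$ frozen at their current values. Then $\frac d{dt}\langle\psi\rangle=\alpha(\dot\Delta+\dot e\cdot m)/\Delta$. By Eq. (D1), the last two terms of Eq. (5) sum to at least

$$\frac{\alpha}{\ell\Delta}\Big(2\operatorname{tr}D-\frac\alpha2\|D\|\Big)\ge0 .$$

For the first two terms, write $u(X,t)-\dot z=-w+[u(X,t)-u(z,t)]$. The slip contributes exactly $\alpha|w|/\ell$. The remainder is at most $\alpha L\sqrt{2\ell/\Delta}$ in absolute value.

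Since $\dot e\cdot e=0$, we also have $|\dot e\cdot m|\le|\dot e|\sqrt{2\ell\Delta}$. Using $\sqrt{2\ell/\Delta}\le2\ell/\eta$, we obtain

$$\frac\sigma\alpha\ge\frac{|w|}\ell-\frac d{dt}\ln\Delta-2(L+|\dot e|)\frac\ell\eta .$$

Finite inaccuracy provides a sequence of times tending to infinity along which $\ell$, and hence $\Delta$, is bounded above. Average up to those times, and use Hölder's inequality in the form

$$\int|w|^{2/3}\le\Big(\int|w|/\ell\Big)^{2/3}\Big(\int\ell^2\Big)^{1/3}.$$

This gives

$$\frac{\overline\sigma}\alpha\ge\frac{w_*}{\sqrt{V+\eta^2}}-2\big(L+\sup|\dot e|\big)\frac{\sqrt{V+\eta^2}}\eta .$$

The choice $\eta=V^{2/3}$ proves the lower bounds in Eq. (11). For a stationary target in a constant uniform flow, $L=0$ and $\dot e=0$, so we can let $\eta\to0$ at fixed $V$.

*Upper bound.* Now set $\ell=\epsilon|w|^{1/3}$. For scalar mobility, choose

$$C=\frac{\ell^2}dI,\qquad D=\frac{|w|\ell}{2d}I .$$

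For general mobility, fix $\delta>0$ and choose

$$C=\ell^2\big[ee^\top+\delta(I-ee^\top)\big],\qquad D=\frac{|w|\ell}2\big[ee^\top+\delta^2(I-ee^\top)\big].$$

In both cases, the range is finite. Taking $R=C^{-1}$ and $Q=\frac12\dot CC^{-1}-A-DC^{-1}$ satisfies the hypotheses of Lemma 2.

The mean force is $g=D^{-1}w-C^{-1}\xi+g_1$, where $|g_1|=O(|\xi|/\epsilon)$ and $|\nabla g_1|=O(1/\epsilon)$. For large $\kappa$, Eq. (9) therefore gives

$$\sigma=w\cdot D^{-1}w+4\operatorname{tr}DC^{-1}+O(1)\qquad(\epsilon\to0).$$

In the scalar case, the leading term is $4d|w|/\ell$ and $\operatorname{tr}C=\ell^2$. In the general case, it is $[4+2(d-1)\delta]\,|w|/\ell$ and $\operatorname{tr}C=[1+(d-1)\delta]\,\ell^2$. Averaging over time, letting $\epsilon\to0$ and then $\delta\to0$ proves Eq. (11).

For a stationary target in a constant uniform flow, $g_1=0$. The only error is then $O(1/\kappa)$, so the upper bounds hold for every $V$. ∎
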